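# Decontamination in a Bounded Number of Steps: A Uniform Bang-Bang Theorem for Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutually contaminated distributions are cleaned by subtracting them from one another. One round of subtractions removes the noise that Blanchard and Scott (2014) call recoverable. Repeated rounds and their limits remove more, namely the transition matrices of time-inhomogeneous Markov chains in continuous time. We prove that unlimited repetition is never needed. For every number of classes $L$ there is an integer $N(L)$ such that each of these matrices, however close to singular, is a product of at most $N(L)$ stochastic matrices with a single nonzero off-diagonal entry. Such a bound was known for $L\le 3$. Consequently, a bounded number of two-sample subtractions achieves everything that subtraction can achieve, and the embeddable matrices form a semialgebraic set in every dimension.

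## 1 Introduction

In a mutual contamination model, the class distributions $\boldsymbol P=(P_1,\dots,P_L)^T$ are seen only through the mixtures

$$\tilde{\boldsymbol P}=\Pi\boldsymbol P,$$

where $\Pi$ is a stochastic matrix. With two classes, each $P_i$ is recovered by subtracting a multiple of one mixture from the other. Blanchard and Scott (2014) asked how far this method extends. They showed that one round of multi-sample subtractions can succeed exactly when $\Pi^{-1}$ has nonpositive off-diagonal entries, and called such a $\Pi$ *recoverable*.

A procedure may go on subtracting after the first round, and it may reach its answer only in the limit. Which noise can be removed in this way, and how many steps does that take?

The answer to the first question is the class of *embeddable* matrices of Markov chain theory. Our contribution answers the second: the number of steps is bounded in terms of $L$ alone. The bound holds on the boundary of the class, and it does not deteriorate as $\det\Pi\to0$.

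### 1.1 Motivation

Recoverability is not preserved by composition. If one annotator contaminates class 1 with class 2, and another then contaminates class 2 with class 3, the combined noise is not recoverable, however small the two errors are. Noise that accumulates in stages therefore calls for the closed semigroup generated by recoverable matrices.

A member of this semigroup is described by an entire history of noise rates. Our theorem replaces that history by a fixed number of parameters.

### 1.2 Related Work

Two-sample residues come from Blanchard et al. (2010), and Scott et al. (2013) applied them to binary label noise. Katz-Samuels et al. (2019) demix arbitrary full-rank mixtures of jointly irreducible distributions, up to a permutation. Their method forms new mixtures as well as subtracting.

Goodman (1970) began the study of time-inhomogeneous embedding. Johansen (1973b) posed the bang-bang problem of factoring an embeddable matrix into elementary ones, and solved it for interior points. Johansen and Ramsey (1979) treated all $3\times3$ matrices, with a number of factors depending on the determinant. Frydman (1983) showed that six factors do not always suffice, and Robert (2026) proved that seven do. We know of no determinant-free bound for any $L\ge4$. Baake and Sumner (2023) review the problem, and Van-Brunt (2017) relates inverse $M$-matrices to time-homogeneous embedding.

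Several of our tools are classical. The reduction to boundary points and the Goh-type variation in Proposition 2 come from control theory (Agrachev and Sachkov, 2004). The stationary limit follows the pattern of Furstenberg's correspondence principle, and its division into classes resembles that of Blackwell (1945).

### 1.3 Outline

Section 2 reviews subtraction. Section 3 states the main theorem and its consequences. Section 4 states the three propositions behind it, and Section 5 discusses its scope. Proofs are in the supplemental material.

## 2 Binary and Recoverable Contamination

Let $\kappa^*(F_0|F_1)$ be the largest proportion of $F_1$ contained in $F_0$. Given a tuple $\boldsymbol F$ of distributions, a *two-sample subtraction* replaces $F_i$ by

$$\frac{F_i-uF_j}{1-u},\qquad 0\le u\le\kappa^*(F_i|F_j),\quad u<1.$$

It undoes the *Poisson matrix* $K_{ij}(u)=I+u(E_{ij}-E_{ii})$, where $E_{ij}$ is a matrix unit.

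A *round* simultaneously replaces every $F_i$ by

$$\frac{F_i-\sum_{j\ne i}\nu_{ij}F_j}{1-\sum_{j\ne i}\nu_{ij}},$$

where $\nu_{ij}\ge0$, the denominators are positive, and the results are distributions. A round undoes a recoverable matrix.

**Lemma 1.** *If an $n\times n$ matrix $G\ge0$ has an inverse with nonpositive off-diagonal entries, then $G$ is a product of a positive diagonal matrix and at most $n(n-1)$ matrices $I+tE_{ij}$ with $t\ge0$.*

This is the triangular factorization of $M$-matrices (Fiedler and Pták, 1962). Thus recoverable matrices and invertible Poisson matrices generate the same semigroup.

## 3 Embeddable Contamination

**Definition 1.** An invertible stochastic matrix is *embeddable* if it is a limit of finite products of Poisson matrices.

Equivalently, it is the endpoint of a solution of Kolmogorov's forward equation that starts at $I$ and has a bounded measurable generator (Goodman, 1970; Johansen, 1973a,b).

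**Theorem 1.** *For every $L$ there is an integer $N(L)$ such that every embeddable $L\times L$ matrix is a product of at most $N(L)$ Poisson matrices.*

The consequence for decontamination needs no irreducibility assumption.

**Corollary 1.** *Let $P_1,\dots,P_L$ be linearly independent, and let $\tilde{\boldsymbol P}=\Pi\boldsymbol P$ with $\Pi$ invertible. The following are equivalent:*

*(a) $\Pi$ is embeddable.*

*(b) $\boldsymbol P$ is a setwise limit of tuples obtained from $\tilde{\boldsymbol P}$ by finitely many rounds.*

*(c) $\boldsymbol P$ is obtained from $\tilde{\boldsymbol P}$ by at most $N(L)$ two-sample subtractions.*

**Corollary 2.** *The embeddable $L\times L$ matrices form a semialgebraic set. A single algorithm decides embeddability for rational matrices of every size.*

**Practical feasibility.** The proof gives no usable estimate of $N(L)$, although the least valid value is computable. Corollary 1 asserts that suitable subtractions exist. Learning their proportions from data still requires an identifiability assumption.

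## 4 Long Products

### 4.1 Definitions

It is convenient to drop the row normalization. A *letter* is a nonnegative $n\times n$ matrix, possibly singular, with at most one nonzero off-diagonal entry. A *word of length $\ell$* is a product of $\ell$ letters. Let $\mathcal C_n$ be the closure in $GL_n(\mathbb R)$ of the invertible words.

A square matrix is *slack* if its entries are positive and it has an inverse whose off-diagonal entries are negative. Slack matrices form an open set, and they are words by Lemma 1.

**Definition 2.** A matrix $X$ of rank $r\ge1$ is *good* if $X=Z_1GZ_2$, where $Z_1,Z_2$ are words and $G$ vanishes outside a slack principal $r\times r$ submatrix.

An invertible good matrix is interior to $\mathcal C_n$. Multiplication by words preserves goodness as long as the rank does not drop.

We prove the following two statements together by induction on $n$.

**S($n$)** There is a bound $N(n)$ such that every $n\times n$ word, and every member of $\mathcal C_n$, equals a word of length at most $N(n)$.

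**T($n$)** There is an integer $k$ with the following property. Let $S_0,\dots,S_k$ be nonempty index sets. For $1\le a\le k$, let $X_a$ be a word that is positive on $S_{a-1}\times S_a$ and zero elsewhere. If $X_1\cdots X_k$ has the same rank as each $X_a$, then it is good.

Once lengths are bounded, the assertions about words are first-order. They then hold over every real closed field by Tarski's transfer principle (Bochnak et al., 1998). In the propositions below, S and T are assumed for all sizes smaller than $n$.

### 4.2 The Boundary

**Proposition 1.** *The reducible matrices in $\mathcal C_n$ are words of bounded length.*

Call $X\in\mathcal C_n$ *exposed* if it locally minimizes over $\mathcal C_n$ a smooth function whose differential at $X$ is nonzero.

**Proposition 2.** *Every exposed matrix is a word.*

### 4.3 The Interior

**Proposition 3.** *For every $B$ there is an $N$ such that, among any $N$ entrywise positive words of length $B$, some consecutive subproduct is good.*

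This is the main step. Two things make it difficult: the entries can live on arbitrarily many scales, and the products can collapse toward lower rank.

We first pass to an infinite word over an ordered field, in which the states split into classes smaller than $n$. The induction hypothesis then lets us route the word through as many states as its effective rank, and a duality argument creates a slack factor at that point. Finally, the slack factor absorbs all the collapsing directions.

## 5 Discussion

Embeddability can replace recoverability as an identifiability assumption, provided the noise is not too strong. Suppose that two jointly irreducible tuples explain the same data with embeddable matrices. The tuples are the vertices of the same simplex, so they differ by a permutation $\sigma$. This permutation is even, because both determinants are positive. Goodman's inequality $\det\Pi\le\prod_i\pi_{ii}$, applied to both matrices, gives

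$$(\det\Pi)^2\le\prod_i\pi_{ii}\pi_{i\sigma(i)}\le4^{-3}$$

unless $\sigma$ is the identity. Labels are therefore identified when $\det\Pi>1/8$.

Statement S($n$) also has a geometric meaning. Start from $n$ points in any vector space and repeatedly move one point toward another. Every configuration that can be reached, or approached, is reached in $N(n)$ moves.

## References

A. Agrachev and Yu. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.

M. Baake and J. Sumner. Embedding of Markov matrices for $d\le4$. arXiv:2311.02596, 2023.

G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

D. Blackwell. Finite non-homogeneous chains. *Ann. Math.*, 46:594–599, 1945.

G. Blanchard, G. Lee, and C. Scott. Semi-supervised novelty detection. *JMLR*, 11:2973–3009, 2010.

G. Blanchard and C. Scott. Decontamination of mutually contaminated models. In *AISTATS*, 2014.

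J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.*, 12:382–400, 1962.

H. Frydman. On a number of Poisson matrices in bang-bang representations for $3\times3$ embeddable matrices. *J. Multivariate Anal.*, 13, 1983.

G. S. Goodman. An intrinsic time for non-stationary finite Markov chains. *Z. Wahrsch. verw. Gebiete*, 16:165–180, 1970.

S. Johansen. A central limit theorem for finite semigroups and its application to the imbedding problem for finite state Markov chains. *Z. Wahrsch. verw. Gebiete*, 26:171–190, 1973a.

S. Johansen. The bang-bang problem for stochastic matrices. *Z. Wahrsch. verw. Gebiete*, 26:191–195, 1973b.

S. Johansen and F. L. Ramsey. A bang-bang representation for $3\times3$ embeddable stochastic matrices. *Z. Wahrsch. verw. Gebiete*, 47:107–118, 1979.

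J. Katz-Samuels, G. Blanchard, and C. Scott. Decontamination of mutual contamination models. *JMLR*, 20, 2019.

L. Robert. Bang–bang representation of $3\times3$ embeddable stochastic matrices. arXiv:2608.08242, 2026.

C. Scott, G. Blanchard, and G. Handy. Classification with asymmetric label noise: Consistency and maximal denoising. In *COLT*, 2013.

A. Van-Brunt. Infinitely divisible nonnegative matrices, $M$-matrices, and the embedding problem for finite state stationary Markov chains. arXiv:1709.09561, 2017.

---

# Supplemental Material

## A Proofs for Section 3

**Normalization.** Let $X=T_1\cdots T_\ell$ be a word without zero rows, and put $h_s=T_{s+1}\cdots T_\ell\mathbf 1$. Replace $T_s$ by $\operatorname{diag}(h_{s-1})^{-1}T_s\operatorname{diag}(h_s)$, using a row of the identity wherever $h_{s-1}$ vanishes.

This writes $\operatorname{diag}(X\mathbf 1)^{-1}X$ as a product of $\ell$ Poisson matrices, with parameters in $[0,1]$. Subproducts between times at which $h_s>0$ change only by diagonal scalings. By compactness of the parameters, a limit of invertible words of length $\ell$ is a word of length $\ell$.

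### A.1 Proof of Theorem 1

Statements S(1) and T(1) are trivial. Assume S and T below $n$, and let $B_0$ be the bound in Proposition 1.

Take a shortest word for an exposed matrix, which exists by Proposition 2. Any $B_0+1$ consecutive letters have an irreducible product with positive diagonal. Hence any $(n-1)(B_0+1)$ consecutive letters have a positive product. If the word were sufficiently long, Proposition 3 would put a subproduct, and therefore the whole product, in the interior of $\mathcal C_n$. An exposed matrix is not interior, so exposed matrices have bounded length.

Every boundary point of $\mathcal C_n$ in $GL_n$ is a limit of exposed ones: approach it from outside and take nearest points. Boundary points therefore have bounded length too.

For any $X\in\mathcal C_n$, the matrix $X(I-tE_{12})$ has a negative entry for large $t$. It is thus a boundary point for some $t\ge0$, and $X$ needs only one more letter. Singular words are limits of invertible words, so S($n$) follows. Normalization gives Theorem 1.

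For T($n$), choose a word $Q_a$ without zero columns and a word $Q_a'$ without zero rows, such that $Q_aQ_a'$ is the coordinate projection onto $S_a$. To do so, copy one coordinate of $S_a$ to those outside $S_a$, then merge the copies and rescale. The words $Q'_{a-1}X_aQ_a$ are positive, and they have bounded length by S($n$). Proposition 3 gives a good subproduct, and the rank hypothesis makes $X_1\cdots X_k$ good. ∎

### A.2 Proofs of the Corollaries

In Corollary 1, (a) implies (c) by undoing the factors of $\Pi$ from the left. Each intermediate tuple consists of mixtures of the $P_i$, so every subtraction is allowed. Clearly (c) implies (b).

Under (b), $\tilde{\boldsymbol P}=\Pi_k\boldsymbol F_k$, with $\Pi_k$ embeddable and $\boldsymbol F_k\to\boldsymbol P$. Every limit point $\Pi'$ of $(\Pi_k)$ satisfies $\Pi'\boldsymbol P=\Pi\boldsymbol P$. Linear independence gives $\Pi'=\Pi$, which is (a).

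For Corollary 2, the invertible products of $N$ Poisson matrices form a semialgebraic set. Use Tarski's decision procedure to search for an $N$ such that every product of $N+1$ invertible Poisson matrices is a product of $N$. The search ends by Theorem 1. Then decide whether the given matrix is an invertible product of $N$ of them. ∎

## B Proofs for Section 4

We use the equivalent form of Definition 1, after removing the diagonal of the generator by a diagonal change of variables. Up to positive diagonal factors, $\mathcal C_n$ then consists of the matrices $U(0,T)$, where

$$\partial_tU(s,t)=U(s,t)Q(t),\qquad U(s,s)=I,$$

and $Q\ge0$ is bounded and measurable with zero diagonal. The matrix $U(s,t)$ is irreducible exactly when the pairs with $\int_s^tQ_{ij}>0$ form a strongly connected graph.

### B.1 Proof of Proposition 1

If $U(0,T)$ is reducible, we may take $Q$ block upper triangular with two diagonal blocks. Let $U_1,U_2$ be their flows. The off-diagonal block of $U(0,T)$ is

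$$\int_0^T U_1(0,t)\,Q_{\mathrm{off}}(t)\,U_2(t,T)\,dt.$$

By Carathéodory's theorem, it is a nonnegative combination of at most $n^2$ matrices $U_1(0,t)E_{ij}U_2(t,T)$. Thus $U(0,T)$ is a product of at most $n^2$ letters and $n^2+1$ block diagonal flows. Apply S to their blocks. ∎

### B.2 Proof of Proposition 2

Let $U(0,T)$ be exposed. By Taylor's theorem there is $A_0\ne0$ such that $A(\tau)=U(0,\tau)^{-1}A_0U(0,\tau)$ satisfies

$$\operatorname{tr}(A(\tau)Z)\ge-C\|Z\|^2\tag{S.1}$$

whenever $Z$ is small and $U(0,\tau)(I+Z)U(\tau,T)\in\mathcal C_n$. In particular, $a_{ij}(\tau)=\operatorname{tr}(A(\tau)E_{ij})$ is nonnegative, and $a_{ii}=0$.

Fix $\tau<T$. Call $(x,y)$ *active* if $m=\int_\tau^{\tau+\eta}Q_{xy}>0$ for every $\eta>0$. For such a pair put $E=E_{xy}$, and multiply $Q_{xy}$ by $1-\sigma/m$ on $[\tau,\tau+\eta]$. This multiplies $U(\tau,\tau+\eta)$ on the left by

$$Y=I-\sigma B_1+\sigma^2B_2+O(\sigma^3).$$

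Here $B_1$ is the average of $U(\tau,t)EU(\tau,t)^{-1}$ under $Q_{xy}(t)\,dt/m$, and $B_2$ is the corresponding iterated integral. As $\eta\to0$, we have $B_1\to E$ and $B_2\to E^2/2=0$.

The number $\operatorname{tr}(A(\tau)B_1)$ is an average of $a_{xy}\ge0$, so (S.1) forces it to vanish. Hence $a_{xy}(\tau)=0$.

Now suppose $a_{ix}(\tau)=0$ and $i\ne y$. Apply (S.1) to

$$I+Z=(I+\sigma E)(I+c\sigma E_{ix})Y,\qquad c>0.$$

The term of order $\sigma$ vanishes. Divide by $\sigma^2$, let $\sigma\to0$, and then let $\eta\to0$. The result is $c\,a_{iy}(\tau)\le Cc^2$ for all $c>0$, so $a_{iy}(\tau)=0$.

Zeros therefore propagate from $a_{ii}$ along active pairs. Since $A(\tau)\neq0$, the active graph is not strongly connected, and $U(\tau,\tau+\eta)$ is reducible for small $\eta$. Transposition gives the same conclusion to the left of each $\tau>0$. Compactness splits $[0,T]$ into finitely many reducible pieces, and Proposition 1 applies. ∎

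### B.3 Absorbing Collapsed Directions

The rest of the supplement proves Proposition 3.

We work in a real closed field $F$ with a valuation $\nu:F\to\Gamma\cup\{\infty\}$ such that $0<x\le y$ implies $\nu(x)\ge\nu(y)$. The group $\Gamma$ is divisible and the residue field is real closed. We call $\nu(x)$ the *exponent* of $x$, so larger exponents mean smaller numbers. The exponent of a matrix is the least exponent of its entries.

A finite sum of nonnegative terms has the least exponent of its terms. We write $O(\eta)$ for exponent at least $\nu(\eta)$, and $o(\eta)$ for a larger exponent. "Bounded" means bounded in terms of $n$.

For blocks of sizes $r\ge1$ and $n-r$, put

$$\mathsf L(x)=\begin{pmatrix}I&0\\x&I\end{pmatrix},\qquad \mathsf U(y)=\begin{pmatrix}I&y\\0&I\end{pmatrix}.$$

Call $\mathsf L(x)(G\oplus M)\mathsf U(y)$ *$\theta$-close* if $x,y,G-I,M$ are all $O(\theta)$. Its Schur complement is $M$.

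**Lemma B.1.** *There is a constant $C$ such that, if $\nu(\theta)>0$, $M=O(\theta^C)$ and $\det M\ge0$, then $M$ is the Schur complement of a $\theta$-close matrix $Z_1DZ_2$. Here $Z_1,Z_2$ are invertible words and $D\ge0$ is diagonal.*

*Proof.* A product of $\theta$-close matrices is $\theta$-close. With primes marking the second factor, its Schur complement is

$$M(I+x'y)^{-1}M'.\tag{S.2}$$

For $t\ge0$ with $\nu(t)\ge0$ and $i\ne j$, the invertible word

$$(I\oplus\theta I)\,\mathsf U(e_1e_j^T)\,\mathsf L(te_ie_1^T)\,(I\oplus\theta I)$$

is $\theta$-close and has Schur complement $\theta^2(I-tE_{ij})$. The opposite sign is realized by $I\oplus\theta^2(I+tE_{ij})$.

Write $M=O_1D_0O_2$, with rotations $O_1,O_2$ and $D_0\ge0$ diagonal. Fix a real algebraic slack matrix $R$ of determinant one. Both $O_1R^{-1}$ and $R^{-1}O_2$ are products of boundedly many shears with bounded coefficients. Thus there are invertible $\theta$-close words $Q_1,Q_2$ with Schur complements

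$$S_1=\theta^{a}(O_1R^{-1}+O(\theta)),\qquad S_2=\theta^{a'}(R^{-1}O_2+O(\theta)),$$

where $a,a'$ are bounded. Take $C>a+a'$, and put

$$M''=S_1^{-1}MS_2^{-1},\qquad M'=(I-M''x'y)^{-1}M'',$$

with $y$ taken from $Q_1$ and $x'$ from $Q_2$. By (S.2), $Q_1(I\oplus M')Q_2$ has Schur complement $M$. Moreover,

$$M'=(R+O(\theta))\,\theta^{-a-a'}D_0\,(R+O(\theta)),$$

and the outer factors are slack. ∎

**Lemma B.2.** *There is a constant $C_0$ with the following property. Let $\lambda>0$, and assume:*

- *$V$ consists of the first $r$ columns of a word of length $\ell$, and $V'$ of the first $r$ rows of another such word.*
- *The row sums of $V$, the column sums of $V'$, and some $r\times r$ minor of each have exponent zero.*
- *$\nu(G-I)>0$, and every $G'$ with $\nu(G'-G)\ge\lambda$ is slack.*

*If $\det X\ge0$, $\nu(X-VGV')>\lambda$, and all $(r+1)$-minors of $X$ have exponent at least $C_0(\ell+1)\lambda$, then $X$ is good.*

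*Proof.* Take $\eta>0$ of exponent $\lambda$. Append a projection to the first word, so that it equals $[V\ \,0]$. Normalize it, cap its Poisson parameters at $1-\eta^2$, and restore the row scaling. Then append $\mathsf L(\eta^2\mathbf 1\mathbf 1^T)$. The result is an invertible word $Y$ whose first $r$ columns are $\tilde V=V+O(\eta^2)$, with $\nu(Y^{-1})\ge-2(\ell+1)\lambda$. Construct $Y'$ and $\tilde V'$ by transposition.

Let $X^\circ$ be the matrix of rank $r$ that agrees with $X$ on the rows of the chosen minor of $V$ and on the columns of that of $V'$. The entries of $X-X^\circ$ are $(r+1)$-minors of $X$ divided by an element of exponent zero. Comparing column and row spaces gives

$$X^\circ=(I+o(\eta))\,\tilde V\,(G+o(\eta))\,\tilde V'\,(I+o(\eta)).$$

Now use the identity

$$(I+\eta\tilde V\mathbf 1\mathbf 1^T)\tilde V=\tilde V(I+\eta\mathbf 1\mathbf 1^T\tilde V)$$

and its analogue for $\tilde V'$. They give $X^\circ=R\tilde VG_1\tilde V'R'$, with $R,R'=I+O(\eta)$ slack and $G_1=G+O(\eta)$.

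For $C_0$ large, it follows that

$$(RY)^{-1}X(Y'R')^{-1}=\mathsf L(x)(G_2\oplus M)\mathsf U(y),$$

where $G_2=G+O(\eta)$, $\det M\ge0$, and $x,y,M=O(\eta^{3C})$. Apply Lemma B.1 with $\theta=\eta^3$, omitting this step if $r=n$. The right side becomes

$$\mathsf L(O(\eta^3))\,(G_3\oplus I)\,Z_1DZ_2\,\mathsf U(O(\eta^3)),$$

with $G_3$ slack. The outer factors are absorbed by the positive factors of size $\eta^2$ in $Y$ and $Y'$. Therefore $X=RZ_3DZ_4$, with $Z_3,Z_4$ invertible words.

Finally, let $H$ equal $I+\zeta\mathbf 1\mathbf 1^T$ on the support of $D$ and the identity elsewhere. For small $\zeta>0$, the matrix $RZ_3H^{-1}Z_3^{-1}$ is slack. The factorization $X=(RZ_3H^{-1}Z_3^{-1})Z_3\,HD\,Z_4$ shows that $X$ is good. ∎

### B.4 A Stationary Counterexample

Suppose Proposition 3 fails for some $B$. Normalize each counterexample. Also record the normalization of its transpose, so that either direction of time is available later.

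Describe such a pair by the positions of its off-diagonal entries and the signs of all integer polynomials in its parameters. The bi-infinite limits of these descriptions form a nonempty compact metrizable space, invariant under the shift by $B$ letters. This space carries an ergodic invariant probability measure.

Each description is realized in an $\aleph_1$-saturated real closed field $F$. It gives a bi-infinite sequence of Poisson matrices $T_s$, with products $P(s,t)=T_{s+1}\cdots T_t$. A *block window* is an interval $[s,t]$ with $s<t$ in $B\mathbb Z$. On every block window, $P(s,t)$ is positive and not good. The second property passes to the limit because goodness with any prescribed length is semialgebraic.

We use the ergodic theorem and the two facts below. They are applied only to countably many Borel, shift-equivariant constructions, so we may fix one sample for which all these applications hold.

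**(R1)** No such construction singles out a nonempty finite set of times. In particular, if it yields finitely many nonempty sets of times, none has a first or a last element.

**(R2)** Let $\kappa(s)$, $s\in B\mathbb Z$, take values in a totally ordered set. For each $s_0$ there is $\epsilon>0$ such that, for infinitely many $R\in B\mathbb N$, at least $\epsilon R$ times $s\in[-R,R]$ satisfy $\kappa(s)\ge\kappa(s_0)$.

Fact (R1) is Poincaré recurrence. For (R2), in an interval of length $R$ at most $\epsilon R$ terms are matched or exceeded by fewer than $\epsilon R$ terms. The probability of failure at a given $R$ is therefore $O(\epsilon)$, and Fatou's lemma applies.

**The valuation.** On block windows, let $\phi(s,t)$ be the largest cross-ratio $P_{ij}P_{kl}/(P_{il}P_{kj})$ of $P(s,t)$. It does not increase when the window grows. Since the rows sum to one, any two entries in a column differ by a factor of at most $\phi$.

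No $\phi(s,t)$ is bounded by an integer. Otherwise such windows would recur. The coefficient $(\sqrt\phi-1)/(\sqrt\phi+1)$ is submultiplicative (Birkhoff, 1957), so $\phi$ would approach 1. Real counterexamples would then have subproducts converging to $\mathbf 1\mathbf 1^T$ after diagonal scaling. Their ultraproduct is good by Lemma B.2 with $r=1$, a contradiction.

Let $\nu$ be the valuation whose ring consists of those $x$ with $|x|^k<\phi(s,t)$ for all $k\in\mathbb N$ and all block windows. Put $b(s,t)=\nu(1/\phi(s,t))>0$. Every positive exponent is at least $b(s,t)/k$ for some window and some $k$. There are two possibilities.

- The values of $b$ have infimum $\beta=0$ in $\Gamma$.
- They have a positive lower bound. Then $\Gamma$ has a smallest nonzero convex subgroup, which is a copy of $\mathbb R$ by saturation, and $\beta=\inf b>0$ exists in it. Taking $\beta$ as the unit makes these real exponents equivariant.

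In both cases we may assume

$$b(s,t)\to\beta\quad\text{as }t\to\infty,\text{ for every }s\in B\mathbb Z.\tag{S.3}$$

Indeed, each window has infinitely many translates with no larger $b$. Otherwise the minimizing translates would violate (R1). One direction of time works for values of $b$ arbitrarily close to $\beta$, and we choose that direction.

### B.5 Classes

Form the graph with nodes $(i,s)$ and edges $(i,s-1)\to(j,s)$ of weight $(T_s)_{ij}$. Exponents add along paths. Call a path *heavy* if its exponent is zero. Every node has an outgoing heavy edge.

Two nodes have the same *type* if their heavy paths reach the same nodes at all late times. There are at most $2^n$ types, and the type can only decrease, under eventual inclusion, along a heavy path. A *class* is the nonempty union of all bi-infinite heavy paths of one constant type. The definition gives the following facts.

- Classes are disjoint, and each has nodes at every time.
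- A heavy path between two nodes of a class stays in that class.
- Each node of a class reaches all late nodes of that class by heavy paths.
- Heavy reachability between distinct classes has no cycles.

No class ever occupies all $n$ nodes at one time. Otherwise it would do so recurrently, and some $b(s,t)$ would be zero.

Every infinite heavy path meets a class. To see this, note that its type is eventually constant. By (R1) and König's lemma, that type carries a bi-infinite heavy path. A node of the latter reaches the late nodes of the former, which therefore belong to the class.

**Distances.** Let $d(I,J)$ be the infimum of the exponents of paths from class $I$ to class $J$. By (S.3), $0\le d(I,J)\le\beta$.

For each path from $I$ to $J$ there are arbitrarily late ones with no larger exponent. When $\beta>0$, this follows from (R1). When $\beta=0$, it follows from (S.3) for paths that are not heavy, and from the definition of type for heavy ones. Consequently $d$ satisfies the triangle inequality.

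Call the pair $(I,J)$ *steady* if the infimum is attained, and *growing* otherwise.

**Complete windows.** Let $m_I$ be the least number of nodes of $I$ at one time. Let $r_I$ be the least rank, over all windows, of the residue of the $I$-to-$I$ block of $P(s,t)$. Put $r=\sum_Ir_I$.

A window is *complete* if:

- every path crossing it outside the classes has exponent greater than $\beta$;
- every class $I$ has exactly $m_I$ nodes at some time in it;
- every $I$-to-$I$ block has a positive residue of rank $r_I$.

All sufficiently long windows with a given starting time are complete. For the first condition, König's lemma gives a window on which the exponents are positive. If $\beta>0$, such windows recur with a common positive lower bound, and the exponents add. The other two conditions follow from (R1).

**Lemma B.3.** *If $y,y'$ belong to one class, then for all large $t$ and every node $h$ at time $t$, the least exponents of paths from $y$ to $h$ and from $y'$ to $h$ agree.*

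*Proof.* Choose complete block windows $[t_a,t_a']$, $1\le a\le n+1$, after $y$ and $y'$. Space them so that the following holds. Whenever $y$ reaches a class by time $t_a'$, the node $y'$ reaches every node of that class at time $t_{a+1}$ with no larger exponent.

Take a best path from $y$ to $h$. Its part up to $t'_{n+1}$ has exponent at most $b(t'_{n+1},t)$, since otherwise a heavy initial part would do better. For large $t$, (S.3) forces the path to meet a class in each chosen window. It meets some class twice, so $y'$ can join it at the second visit with no larger exponent. The claim follows by symmetry. ∎

### B.6 Rewriting the Word

We measure errors by their effect on paths between classes. For nodes $z,z'$ put

$$
\begin{aligned}
g_I(z)&=\min\Big\{\beta,\ \inf_{J,\ \pi:J\to z}\big(d(I,J)+\nu(\pi)\big)\Big\},\\
e(z,z')&=\max_I\big(g_I(z')-g_I(z)\big),
\end{aligned}
$$

where $\pi$ ranges over paths, including trivial ones. If $\beta=0$, simply put $e=0$.

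The function $e$ satisfies the triangle inequality, and $|e|\le\beta$. It equals $d(I,J)$ when $z\in I$ and $z'\in J$. Every path has exponent at least $e$ of its endpoints. Call the path *tight* if equality holds.

The *excess* of a matrix $E$ indexed by nodes is $\min_{z,z'}\big(\nu(E_{zz'})-e(z,z')\big)$. Excess is superadditive under multiplication, and the matrices $P(s,t)$ have nonnegative excess. Call a change *negligible* if it has positive excess. Changes of excess at least $\gamma>0$ in finitely many windows produce a change of excess at least $\gamma$ in the whole product.

A *crossing edge* is one that enters or leaves a class. We view a word as a program on $n$ registers, namely its columns. A *station* is a point of a rewritten word at which exactly $r_I$ registers are assigned to each class $I$, all other registers are zero, and a slack matrix with slack residue has just been applied within each class. These registers count as class nodes.

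**Lemma B.4.** *The following changes are negligible.*

*(a) Protect any set of edges in a window. The unprotected crossing edges can be multiplied by nonnegative factors of exponent at least zero, so that at most $2n^3$ of them remain nonzero.*

*(b) Suppose a window has no nonzero crossing edges and consists of at least $k_0$ complete windows, where $k_0$ depends only on $n$. It can be replaced by a word that passes through a station, keeps the classes separate, and has entries of exponent at least zero. The new length is at most a bounded multiple of the total length of the first and last complete windows.*

*Proof.* (a) A tight path between two nodes of a class is heavy, so it stays in the class. Hence a tight path leaves each class at most once and enters it at most once.

Divide each entry of the window's product by a positive element of exponent $e$, and take residues. Only tight paths contribute. The result is therefore an affine function of the multipliers on the edges leaving any one class. Carathéodory's theorem in the residue field leaves at most $n^2$ of the unprotected multipliers nonzero. Lift them to $F$. Repeat for the leaving edges and the entering edges of each class.

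(b) Deleting the edges outside the classes is negligible, since no path along them across the window is tight. What remains is one program for each class, and these programs use disjoint registers at each time.

Run the first complete window, suspending each class $I$ when it is down to $m_I$ registers. After renaming registers, this uses at most $n$ of them. Treat the last complete window symmetrically.

Between its two suspension times, class $I$ uses at most some number $M_I<n$ of registers, with

$$M_I+\sum_{J\ne I}m_J\le n.$$

These middle programs can therefore be run one after another. By S($M_I$) and T($M_I$) in the residue field, the residue of each factors as $Z_1G_IZ_2$, with words of bounded length and $G_I$ slack of size $r_I$.

Lift these factorizations. Run all the $Z_1$, then all the $G_I$, and then all the $Z_2$. If $\sum m_I<n$, a free register lets us permute the contents into place in boundedly many steps. If $\sum m_I=n$, every class stays on fixed registers and no permutation is needed. ∎

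We draw three consequences.

**Collapse.** Let $X_R$ be $P(-R,R)$ with its columns scaled to sum to one. There is $\gamma_0>0$ such that, for infinitely many $R$,

$$\text{every $(r+1)$-minor of $X_R$ has exponent at least }R\gamma_0.\tag{S.4}$$

This is vacuous if $r=n$. Otherwise, Lemma B.4 holds with the same proof when $e$ is replaced by zero. It shows that the residue of a long product has rank at most $r$. Thus the $(r+1)$-minors of some $P(s,t')$ have exponent at least $\kappa_0>0$.

Let $\kappa(s,t)$ be the least exponent of the $(r+1)$-minors of $P(s,t)$ after each column is divided by its smallest entry. Then $\kappa(s,t)\ge\kappa_0-n\,b(t',t)$. If $\beta=0$, this is positive for large $t$. If $\beta>0$, first use recurrence and the Cauchy–Binet formula to arrange $\kappa_0>2n\beta$.

By (R2), for infinitely many $R$ the interval $[-R,R]$ contains linearly many disjoint windows with $\kappa$ above a fixed positive value. Their contributions add by Cauchy–Binet. The last one pays for the column scaling, because extending a column-normalized product to the right multiplies it by a column-stochastic matrix. This proves (S.4).

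**Shortening.** Suppose $\beta>0$. For every $\epsilon>0$ there is $\gamma_1>0$ such that, for large $R$, the word on $[-R,R]$ can be reduced to $O(\epsilon R)$ letters by changes of excess at least $\gamma_1$.

Indeed, consider $k$ consecutive complete windows of length $\ell_1$. Apply Lemma B.4(a) without protected edges, and then (b) to the long gaps. At most $C\ell_1$ letters remain, with $C$ bounded. Choose $k\ge C/\epsilon$, then $\ell_1$ large, and then $\gamma_1$ small. Such a replacement, with error of excess at least $\gamma_1$, then exists with probability greater than $1-\epsilon$. The ergodic theorem and a greedy covering give the claim.

**A prepared stretch.** For each steady pair $(I,K)$, including those with $I=K$, choose more than $2n^3$ stretches, all disjoint. Each consists of $k_0$ complete windows, a tight path from $I$ to $K$, and $k_0$ further complete windows. Protect these paths and apply Lemma B.4(a).

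For each pair, some stretch now has no unprotected crossing edge. Apply (b) on both sides of its path. Also create one additional station, the *origin*, before all these stretches. Shift time so that these changes end by time 0, and let $\gamma_2>0$ bound their excess from below.

For each steady $(I,K)$ we obtain two stations. The matrix $H$ between them has this property:

$$
\begin{gathered}
H_{JI}=0\quad\text{for }J\ne I,\\
\text{each column of }H_{IK}\text{ has exponent }d(I,K).
\end{gathered}
\tag{S.5}
$$

The first assertion holds because no edge enters $I$. The second follows from the protected path and the positive matrix applied at the second station.

A path through a rewritten gap can be replaced by a heavy original path within the same class. Hence the rewriting creates no paths of smaller exponent, and Lemma B.3 also applies to the registers at the origin.

### B.7 Creating Slack

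A *moment* is a station after the origin or a time $\tau\ge0$. Let $u(\tau)$ be the product from the origin to the moment $\tau$. It has $r$ rows, and $u_i(\tau)$ denotes its column at node $i$. Write $[i]$ for the class of a class node $i$.

The residue of the class columns of $u(\tau)$ is block triangular, with diagonal blocks of ranks $r_I$. Thus some $r$ of these columns have a determinant of exponent zero.

Choose positive elements $\omega(z,z')$ of exponent $e(z,z')$, and let $W$ be the matrix $(\omega(c,c'))$ on the registers at the origin.

**Lemma B.5.** *Let $\xi>0$, and let $\sigma>0$ have exponent $4\xi$. For some time $T$, the word from the origin to $T$ can be replaced by a word with product $u'$ such that $(I+\sigma W)u'-u(T)$ has excess at least $6\xi$.*

*Proof.* **Choice of scales.** For a time $s_m\ge0$, let $w_m(I,J)$ be the exponent of the $I$-to-$J$ block of $u(s_m)$. Let $p_m$ be the shortest-path closure of $w_m$. These numbers decrease to $d$ as $s_m$ grows, and they reach $d$ exactly for steady pairs.

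Choose $s_1<s_2<\cdots$ with the following properties.

- We have $p_1-d<\xi/2$, and $p_1=d$ on steady pairs.
- On growing pairs, $p_m$ decreases strictly and starts below its value at time 0.
- Lemma B.3 applies at all times $t\ge s_{m+1}$ to all class nodes at the origin or at times in $[0,s_m]$.

Let $T=s_M$, where $M$ is a large constant depending on $n$.

**Duality.** Take $\rho>0$ of exponent $\xi$. At every moment up to $T$, allow insertions $I+\sigma x\,\omega(i,h)E_{ih}$, where $i$ is a class node and $0\le x\le1/\rho$. Within one class at a station, also allow $-1/\rho\le x<0$. These negative insertions are placed first and absorbed by the slack matrix of the station.

Suppose some choice has first-order effect $-\sigma Wu(T)$. All higher-order terms have excess at least $6\xi$, so the lemma follows.

Otherwise, separate $-\sigma Wu(T)$ from the polytope of first-order effects. This gives an $n\times r$ matrix $\Lambda$ with the following properties. Let $\alpha(\tau)$ be the product from $\tau$ to $T$ multiplied by $\Lambda$, and put

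$$A=u(T)\Lambda,\qquad A^\tau=\alpha(\tau)u(\tau).$$

Then

$$\operatorname{tr}(WA)=1,\qquad \omega(i,h)A^\tau_{hi}\ge-\rho\quad\text{for class nodes }i.\tag{S.6}$$

Moreover, at stations the diagonal class blocks of $A^\tau$ are $O(\rho)$. We show that this is impossible.

Let $a(I,J)$ be the exponent of the block $A_{JI}$, and put

$$\mu_m=\min_{I,J}\big(a(I,J)+p_m(I,J)\big).$$

By (S.6), $\mu_m<\xi/2$. Call the minimizing pairs *dominant*. Call a sequence of classes *aligned* if the triangle inequality for $p_m$ along it is an equality.

By the pigeonhole principle, two scales have the same dominant pairs and the same aligned triples. Rename these scales 1 and 2. The function $\delta=p_1-p_2\ge0$ is additive along aligned sequences and vanishes exactly on steady pairs. It equals $\mu_1-\mu_2$ on every dominant pair.

Say that $(J,K)$ is a *factor* of $(I,I')$ if $(I,J,K,I')$ is aligned, and a *suffix* if also $K=I'$. The factor relation is a partial order, since cycles through distinct classes have positive $p_m$-length.

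**Step 1: dominant pairs are growing.** Suppose they are steady, and choose a dominant pair $(I,K)$ that is maximal in the factor order.

At a station, $A^\tau=u(\tau)^{-1}Au(\tau)$, and the blocks of $u(\tau)^{\pm1}$ have exponents at least $p_1$. By maximality, only the block $A_{KI}$ contributes to $A^\tau_{KI}$ at exponent $a(I,K)$. It is multiplied on both sides by matrices with invertible residues. Hence $\nu(A^\tau_{KI})=a(I,K)$.

Let $A',A''$ be the matrices at the two stations in (S.5). Then $A'H=HA''$. The $(I,I)$ block on the left is $A'_{II}H_{II}=O(\rho)$. In the same block on the right, all negative terms are $O(\rho)$ by (S.6), while some term has exponent $d(I,K)+a(I,K)=\mu_1<\xi$. This is a contradiction.

**Two estimates.** For a row vector $v\in F^r$ and a class $J$, put

$$|v|_{m,J}=\min_c\big(\nu(v_c)+p_m([c],J)\big).$$

For $0\le\tau\le s_m$, the invertible class columns of $u(\tau)$ give

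$$|v|_{m,J}=\min_{\text{class nodes }i}\big(\nu(vu_i(\tau))+p_m([i],J)\big).\tag{S.7}$$

Let $q$ be the row vector of path sums from a node of class $K$ to the nodes at time $\tau$. Then

$$|q\alpha(\tau)|_{m,J}+p_m(J,K)\ \doteq\ \min_h\big(\nu(q_h)+|\alpha_h(\tau)|_{m,J}\big)+p_m(J,K),\tag{S.8}$$

where $\doteq$ means equality after both sides are truncated above at $\xi$. To verify this, apply (S.7) and expand $q\alpha(\tau)u_i(\tau)=\sum_hq_hA^\tau_{hi}$. After $p_m([i],J)+p_m(J,K)$ is added, every negative term has exponent at least $\xi$, by (S.6) and the triangle inequality for $e$. So no cancellation occurs below $\xi$.

**Step 2: suffixes persist.** Let $(J,K)$ be a suffix of a dominant pair, and let $y\in K$ be a node at a time $\tau\in[0,s_1]$. We claim that some class node $i$ at that time satisfies

$$\nu(A^\tau_{yi})+p_m([i],J)+p_m(J,K)=\mu_m,\qquad m=1,2,\tag{S.9}$$

with $([i],J,K)$ aligned.

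Apply (S.8) at time $s_2$, starting first from the registers of $K$ at the origin and then from $y$. By Lemma B.3 the results agree, so

$$|\alpha_y(\tau)|_{2,J}+p_2(J,K)=\mu_2.$$

By (S.7), some $i$ satisfies (S.9) for $m=2$. Put $I=[i]$. Then $\nu(A^\tau_{yi})+p_1(I,K)<\xi$.

Some register of $K$ at the origin reaches $y$ by a heavy path. Apply (S.8) to it at time $\tau$, with $m=1$ and with $I$ in place of $J$. This gives a class $I_0$ with

$$a(I_0,K)+p_1(I_0,I)\le\nu(A^\tau_{yi}).$$

Therefore

$$\mu_2\ \ge\ a(I_0,K)+p_1(I_0,I)+p_2(I,J)+p_2(J,K)\ \ge\ \mu_2+\delta(I_0,I).$$

Equality holds throughout. So $(I_0,K)$ is dominant and $(I_0,I,J,K)$ is aligned, which gives (S.9) for $m=1$ as well.

**Step 3: every factor of a dominant pair is a suffix of one.** Let $(J,K)$ be such a suffix. Suppose $(J,J',K)$ is aligned and $w_1(J',K)=p_1(J',K)$. Choose a register $c\in J'$ at the origin and a node $y\in K$ at time $s_1$ attaining $w_1(J',K)$. By (S.8) and (S.9), row $c$ of $A$ satisfies

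$$|A_c|_{1,J}+p_1(J,J')\le\mu_1.$$

Thus $(J,J')$ is a suffix of a dominant pair. Iterate along a shortest path for $p_1$.

**Step 4: the first appearance of a growing factor.** Call a class node $y$ at time $\tau$ *marked* if, for some register $c$ at the origin, $([c],[y])$ is a growing factor of a dominant pair and

$$\nu(u(\tau)_{cy})=p_1([c],[y]).$$

There are no marked nodes at time 0. There is one at time $s_1$, because by Step 1 a shortest path for a dominant pair contains a growing step. Take a marked node $y$ at the earliest possible time $\tau$, and write $J=[c]$ and $K=[y]$.

The letter $T_\tau$ has at most one off-diagonal edge. A class node other than the head of that edge has a single predecessor, which lies in its class and is joined to it by a heavy edge. Such a node cannot be newly marked. Hence $y$ is the only marked node at time $\tau$.

By Steps 2 and 3, choose $i$ satisfying (S.9), and put $I=[i]$. Then

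$$\delta(I,J)+\delta(J,K)=\mu_1-\mu_2.\tag{S.10}$$

Since $(I,J,K)$ is aligned and $\delta(J,K)>0$, we have $I\ne K$. So $i$ is not marked.

Now consider

$$A_cu_i(\tau)=\sum_hu(\tau)_{ch}A^\tau_{hi}.$$

After $p_1(I,J)$ is added, the term $h=y$ has exponent $\mu_1$, and all negative terms have exponent at least $\xi$. Expanding the left side, we find a register $c'$, of class $I'$, with

$$a(I',J)+\nu(u(\tau)_{c'i})+p_1(I,J)\le\mu_1.$$

Hence $(I',J)$ is dominant, $(I',I,J)$ is aligned, and $\nu(u(\tau)_{c'i})=p_1(I',I)$. As $i$ is not marked, $(I',I)$ is steady. It follows that $\delta(I,J)=\delta(I',J)=\mu_1-\mu_2$, contradicting (S.10). ∎

### B.8 Proof of Proposition 3

We choose the parameters in order. Take $\gamma_0$ from (S.4). If $\beta>0$, fix a small $\epsilon$ in the shortening statement, which determines $\gamma_1$. Prepare the stretch, which determines $\gamma_2$. Then choose $\xi>0$ with

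$$6\xi\le\gamma_2,\qquad 20C_0\xi\le\gamma_0,$$

and also $6\xi\le\min(\gamma_1,\beta)$ if $\beta>0$.

Apply Lemma B.5, and insert $G=I+\sigma W$ at the origin. Its inverse is $I-\sigma W$ up to excess $8\xi$. So $G$ is slack, and it remains slack under every perturbation of excess greater than $4\xi$. This includes all perturbations of exponent at least

$$\lambda=\beta+5\xi.$$

Finally, take $R$ large and satisfying (S.4). We approximate $X_R$ as required by Lemma B.2.

*Case $\beta=0$.* Let $V$ be the rewritten product from $-R$ to the origin. Let $V'$ be the product after $G$, including the column scaling of $X_R$.

The error up to time $T$ has exponent at least $6\xi$. By (S.3), the remaining product, with its scaling, has exponent greater than $-\xi$ for large $R$. Thus $\nu(X_R-VGV')>\lambda$. The words have length $\ell\le3R$, so $C_0(\ell+1)\lambda\le R\gamma_0$.

*Case $\beta>0$.* Leave block windows of length about $\epsilon R$ unchanged at both ends. Call their products $P_-$ and $P_+$, including the column scaling in $P_+$. Shorten everything else, apart from the fixed part already rewritten. We obtain

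$$X_R=P_-(Y_1GY_2+E)P_+,$$

where $Y_1,Y_2$ have nonnegative excess and $E$ has excess at least $6\xi$. The total length is $\ell=O(\epsilon R)$. Since $\lambda\le2\beta$, a sufficiently small initial choice of $\epsilon$ gives $C_0(\ell+1)\lambda\le R\gamma_0$.

The exponents of $P_\pm$, $Y_1$, $Y_2$ and $E$ are at least $-2\beta$. By the ergodic theorem and the argument for (S.4), the exponents of the $(r+1)$-minors of $P_\pm$ exceed any fixed multiple of $\beta$ for large $R$.

Choose $r$ class rows $S$ of $P_-$ such that $\det(SY_1)$ has exponent zero. This is possible by the same block triangularity as in Section B.7. Then $Y_1^+=(SY_1)^{-1}S$ has nonnegative excess. The entries of $P_--P_-Y_1Y_1^+$ are $(r+1)$-minors of $P_-[Y_1\ \,I]$ divided by $\det(SY_1)$. Their exponents therefore exceed any fixed multiple of $\beta$ for large $R$. Define $Y_2^+$ symmetrically, using class columns of $P_+$.

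Put $V=P_-Y_1$ and $V'=Y_2P_+$, and replace $G$ by $G+Y_1^+EY_2^+$. This perturbation has excess at least $6\xi$, so the slack property is retained. For large $R$ we again have $\nu(X_R-VGV')>\lambda$.

*Conclusion.* In both cases, $r$ class rows of $V$ and $r$ class columns of $V'$ form matrices whose entries have nonnegative exponent and whose determinants have exponent zero. The approximation to $X_R$ then gives $\nu(V),\nu(V')\ge0$. The row and column sums of $X_R$ have exponent zero, and hence so do the row sums of $V$ and the column sums of $V'$.

After relabeling the registers, all hypotheses of Lemma B.2 hold. Therefore $X_R$, and with it $P(-R,R)$, is good. This contradicts the construction in Section B.4 and proves Proposition 3. ∎
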